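# The Optimal Curvature-Dependent Guarantee for Constrained Monotone k-Submodular Maximization, Attained by an Evolutionary Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—For maximizing a monotone $k$-submodular function under a total size constraint, the evolutionary algorithm MOMS guarantees the ratio $1/2$, and the greedy algorithm guarantees $1/(1+c)$ when the curvature is at most $c$. In this paper, we determine the optimal ratio in the value-oracle model for every $k\ge1$ and $c\in[0,1]$. It is $1-c\cdot\max\{1/\mathrm e,\ (k-1)/(2k-1)\}$. We propose an estimation-of-distribution algorithm that attains this ratio in expectation, up to any $\epsilon>0$, with polynomially many function evaluations. The guarantee extends to every matroid constraint. We prove that any fixed improvement requires exponentially many evaluations. For $k\ge2$ and $c>0$, we also give instances on which MOMS stays below the optimal ratio for exponential time with high probability.**

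***Index Terms*—$k$-submodular optimization, curvature, constrained optimization, estimation-of-distribution algorithms, theoretical analysis.**

## I. Introduction

Many selection tasks ask for at most $b$ out of $n$ items, together with one of $k$ labels for each chosen item. Examples are placing sensors of $k$ kinds and seeding a social network with $k$ topics. Their objectives are monotone and $k$-submodular [10].

Ohsaka and Yoshida [10] showed that the greedy algorithm is a $1/2$-approximation for this problem, and Sakaue [13] extended the bound to matroids. Qian, Shi, Tang and Zhou [12] proposed the multi-objective evolutionary algorithm MOMS. Their main theorem states that it reaches the ratio $1/2$ within $8\mathrm eb$ expected iterations, each using $O(kn\ln^2b)$ function evaluations. Without a constraint, Iwata et al. [6] obtained $k/(2k-1)$, which Chen [3] recently proved optimal. Aggarwal [1] obtained ratios above $1/2$, even without monotonicity, when $k\ge3$ and $b/n$ is sufficiently large.

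These bounds allow a marginal gain to fall all the way to zero. Objectives in applications such as sensor placement can be much closer to modular [15]. The *curvature* $c\in[0,1]$ [4] is the largest relative decrease of a marginal gain. For $k=1$, Sviridenko et al. [16] proved that the optimal ratio is $1-c/\mathrm e$. For general $k$, the best curvature-dependent bound that we know of is $1/(1+c)$, due to Matsuoka and Ohsaka [8].

In this paper, we determine the optimal ratio for all $k$ and $c$. Let

$$\gamma_k=\max\Big\{\frac1{\mathrm e},\ \frac{k-1}{2k-1}\Big\}<\frac12 .$$

We propose an Estimation-of-Distribution method for Monotone $k$-Submodular maximization, called EDMS. Like other algorithms of this family [7], it samples offspring from a probabilistic model and uses their evaluations to update the model. The main results are as follows.

- Given an upper bound $c$ on the curvature, EDMS achieves the expected ratio $1-c\gamma_k-\epsilon$ under a size or matroid constraint (Theorem 1). For fixed $\epsilon$ and $c<1$, it uses $O(kn\ln(\mathrm ekn))$ evaluations. With restarts, $c$ need not be known (Corollary 1).
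- The ratio $1-c\gamma_k+\epsilon$ requires exponentially many evaluations, already under a size constraint (Theorem 2).
- For $k\ge2$ and $c>0$, there are instances on which MOMS, with high probability, needs exponential time to exceed $1-c/2$ by a fixed amount (Theorem 3). Thus a better analysis of MOMS cannot give our bound.

For every $k$ and every $c>0$, we have $1-c\gamma_k>1/(1+c)\ge1/2$.

Several ingredients come from earlier work. We split off a modular part as in [16], and compare with an optimum by overwriting its labels as in [6], [17]. The reduction to online linear optimization follows Pedramfar and Aggarwal [11] and its $k$-submodular version in [1]. The rounding follows Zhou et al. [18].

The new ingredient is the sampling operator. The ratio $k/(2k-1)$ relies on spreading probability over labels, but the modular part depends on the labels and can lose value when probability is moved. Our operator gives each label its own schedule, which balances these two effects exactly. Lemma 1 shows that the schedules together respect the constraint.

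Section II states the problem and Section III presents EDMS. Sections IV and V analyze general and special cases. Section VI discusses the bounds, and Section VII concludes.

## II. Monotone k-Submodular Maximization with Bounded Curvature

Let $V$ be a set of $n$ elements and $[k]=\{1,\dots,k\}$. A solution is a vector $\boldsymbol x\in\{0,1,\dots,k\}^V$, with support $supp(\boldsymbol x)=\{e:x_e\ne0\}$. We write $\boldsymbol x\sqsubseteq\boldsymbol y$ if $\boldsymbol y$ agrees with $\boldsymbol x$ on $supp(\boldsymbol x)$. For $e\notin supp(\boldsymbol x)$, let $\Delta_{e,i}f(\boldsymbol x)$ be the change in $f$ when $e$ receives label $i$. We assume $f(\boldsymbol0)=0$ and put $w_{e,i}=\Delta_{e,i}f(\boldsymbol0)$.

By the characterization of Ward and Živný [17], the following is equivalent to the usual definition.

**Definition 1** (Monotone $k$-Submodular). *A function $f$ is monotone $k$-submodular if $\Delta_{e,i}f(\boldsymbol x)\ge\Delta_{e,i}f(\boldsymbol y)\ge0$ for all $\boldsymbol x\sqsubseteq\boldsymbol y$, $e\notin supp(\boldsymbol y)$ and $i\in[k]$.*

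**Definition 2** (Curvature). *Such a function has curvature at most $c\in[0,1]$ if $\Delta_{e,i}f(\boldsymbol x)\ge(1-c)w_{e,i}$ for all $\boldsymbol x$, $e\notin supp(\boldsymbol x)$ and $i\in[k]$.*

Every monotone $k$-submodular function has curvature at most $1$.

**Definition 3** (The Problem). *Given a monotone $k$-submodular function $f$ and a matroid of rank $b\ge1$ on $V$, maximize $f(\boldsymbol x)$ subject to $supp(\boldsymbol x)$ being independent. The optimal value is denoted by $OPT$.*

The size constraint $|supp(\boldsymbol x)|\le b$ of [12] is the uniform matroid. We delete loops, so $w_{\max}:=\max_{e,i}w_{e,i}\le OPT$. We assume $w_{\max}>0$, since otherwise $f\equiv0$. As in [12], running time is measured in evaluations of $f$. Computations that do not involve $f$ are treated as exact and are not counted.

Let $\mathcal B$ be the base polytope of the matroid. For the size constraint, $\mathcal B=\{\boldsymbol s\in[0,1]^V:\sum_es_e=b\}$. We use the following known result.

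**Fact 1** (Randomized Pipage Rounding [2]). *Given $\boldsymbol s\in\mathcal B$, one can sample a base $R$, without evaluating any objective, such that $\mathbb E[h(R)]\ge\mathbb E[h(R')]$ for every monotone submodular set function $h$. Here $R'$ contains each $e$ independently with probability $s_e$.*

## III. The EDMS Method

Put

$$\alpha=1-\gamma_k,\qquad\rho=1-c\gamma_k=c\alpha+(1-c).$$

The model of EDMS is a vector $\boldsymbol q=(q_{e,i})$ in

$$\mathcal Q=\Big\{\boldsymbol q\in\mathbb R_{\ge0}^{V\times[k]}:\ \big(\textstyle\sum_iq_{e,i}\big)_{e\in V}\in\mathcal B\Big\}.$$

The sampling operator turns the model of one element into a random label and a random *level*. Elements with higher levels will be inserted earlier.

**Definition 4** (Level Sampling). *Let $p_1,\dots,p_k>0$ with $s=\sum_ip_i<1$. Define continuous functions $m_1,\dots,m_k$ on $[0,\rho]$ as follows. Start with $m_i(0)=0$, and write*

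$$u(t)=1-s+\sum_im_i(t),\qquad\mu(t)=\frac t{u(t)},\qquad d_i(t)=1-(1-p_i)\mu(t).$$

*Label $i$ is active until the first time $t_i$ at which*

$$c\,t_i+(1-c)\frac{m_i(t_i)}{p_i}=\rho.\tag{1}$$

*While $i$ is active, $m_i'=p_i/d_i$. Afterwards $m_i$ is constant. Let*

$$\pi_i=m_i(\rho),\qquad U(t)=1-\sum_i\big(\pi_i-m_i(t)\big),\qquad\lambda(t)=\frac t{U(t)}.$$

*The operator returns a pair $(X,Z)$. With probability $\pi_i$, it sets $X=i$, draws $t$ with density $m_i'/\pi_i$, and sets $Z=\lambda(t)$. With the remaining probability, it returns $(0,0)$.*

Lemmas 1 and 2 show that this is well defined and that $Z\in[0,\rho]$. The operator does not evaluate $f$.

Applying the operator independently to all elements gives a *probe* $\boldsymbol x$ with levels $Z_e$. The probe may be infeasible. Let $\boldsymbol x^z$ be its restriction to the elements with $Z_e>z$. EDMS draws $\zeta$ uniformly from $[0,\rho]$ and computes the scores

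$$\hat v_{e,i}=Z_eD_{e,i}+\rho\,\mathbb 1[Z_e\le\zeta]\,\Delta_{e,i}f(\boldsymbol x^\zeta),\qquad
D_{e,i}=\begin{cases}(1-c)w_{e,i},&x_e=i,\\ \Delta_{e,i}f(\boldsymbol x^{Z_e}),&x_e\ne i.\end{cases}\tag{2}$$

The model follows the accumulated scores. For an accuracy $\epsilon\in(0,1)$, let

$$\delta=\frac\epsilon3,\qquad W_e=\max_iw_{e,i}+\frac{w_{\max}}b,\qquad\psi(\boldsymbol q)=\frac2\delta\sum_{e,i}W_e\,q_{e,i}(\ln q_{e,i}-1).$$

**Algorithm 1** EDMS

**Input**: $f$, the constraint, a curvature bound $c$ and an accuracy $\epsilon$
**Parameter**: the number $T$ of iterations
**Output**: a feasible solution
**Process**:

1. Evaluate all $w_{e,i}$, and let $\boldsymbol S=\boldsymbol0\in\mathbb R^{V\times[k]}$.
2. Repeat lines 3–6 for $T$ iterations.
3. Let $\boldsymbol q$ maximize $\langle\boldsymbol S,\boldsymbol q\rangle-\psi(\boldsymbol q)$ over $\mathcal Q$.
4. For each $e$, independently draw $(x_e,Z_e)$ by level sampling with $p_i=q_{e,i}/(1+\delta)$. Denote its label probabilities by $\pi_{e,i}$.
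5. Compute $\hat{\boldsymbol v}$ by Eq. (2), and add it to $\boldsymbol S$.
6. Round $(\sum_iq_{e,i})_{e\in V}$ to a base $R$ by Fact 1. Independently give each $e\in R$ label $i$ with probability $\pi_{e,i}/\sum_j\pi_{e,j}$. Evaluate this offspring.
7. Return the best offspring.

Each iteration uses at most $2kn+1$ evaluations. For the size constraint, line 3 has the form

$$q_{e,i}=\frac{a_{e,i}}{\max\{1,\sum_ja_{e,j}\}},\qquad a_{e,i}=\exp\frac{\delta(S_{e,i}-\nu)}{2W_e},$$

where the scalar $\nu$ is chosen so that $\sum_{e,i}q_{e,i}=b$.

## IV. Theoretical Analysis: General Cases

We now prove the approximation guarantee. Let $\beta=\min\{b,1/(1-c)\}$, with $\beta=b$ if $c=1$.

**Theorem 1.** *Let $k\ge1$ and $\epsilon\in(0,1)$, and let $f$ be monotone $k$-submodular with curvature at most $c\in[0,1]$. Under a size constraint $b$, or any matroid constraint of rank $b$, EDMS with $T=\lceil36\beta\ln(\mathrm ekn)/\epsilon^2\rceil$ returns a feasible solution of expected value at least*

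$$(1-c\gamma_k-\epsilon)\cdot OPT.$$

*It uses $O(\beta kn\ln(\mathrm ekn)/\epsilon^2)$ evaluations.*

The proof uses four lemmas. The first two concern a single element, the third concerns one iteration, and the fourth concerns the model update.

### A. The Sampling Operator

**Lemma 1.** *The functions of Definition 4 exist and satisfy the following.*

*(a) $0<t_i\le\rho$ for all $i$. The function $\mu$ is strictly increasing, and $\mu<1$ while some label is active.*

*(b) If $p_i\le p_j$, then $t_i\le t_j$ and $m_i(t)\le m_j(t)$ for all $t$.*

*(c) $\sum_i\pi_i\le s$.*

*Proof.* (a) While the active set $A\ne\emptyset$ is fixed,

$$u'=H_A(\mu):=\sum_{i\in A}\frac{p_i}{1-(1-p_i)\mu},\qquad\mu'=\frac{1-\mu H_A(\mu)}u .$$

The function $\mu H_A(\mu)$ increases strictly from $0$ to $|A|$ on $[0,1]$, so it equals $1$ at a unique $\mu_A\in(0,1]$. The line $u=t/\mu_A$ solves $u'=H_A(t/u)$, and $H_A$ is smooth near $[0,1]$. By uniqueness, a solution that starts with $\mu<\mu_A$ keeps this property.

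Initially $\mu=0$, and $\mu_A$ increases when $A$ shrinks. Hence $\mu<1$ and $\mu'>0$ while some label is active. The rates $p_i/d_i$ are then at most $1$, so the solution continues until all labels stop. After that $u$ is constant and $\mu$ still increases. Since $d_i\le1$, an active label has $m_i(t)/p_i\ge t$. Eq. (1) therefore gives $0<t_i\le\rho$.

(b) While both labels are active, $d_i\le d_j$, so $m_i/p_i\ge m_j/p_j$. Thus $i$ stops no later than $j$. Also, $p/(1-\mu+p\mu)$ increases with $p$. Hence $m_i'\le m_j'$ throughout.

(c) Suppose that $\sum_i\pi_i>s$. Then $u(t^*)=1$ at some time $t^*<\max_it_i$. Define the average active time

$$\tau(t)=\frac1s\sum_ip_i\min\{t,t_i\}.$$

Every label satisfies $c\min\{t^*,t_i\}+(1-c)m_i(t^*)/p_i\le\rho$, and the inequality is strict for some label. Averaging with weights $p_i/s$ gives $c\tau(t^*)+(1-c)<\rho$. Therefore

$$c\,\tau(t^*)<c\,\alpha.\tag{3}$$

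We reach a contradiction by proving $\tau(t^*)\ge\alpha$ in three steps.

*Step 1: comparing the stopping times.* Fix $t<t^*$ different from all $t_i$. Let $A$ be the active set and $\bar p$ the mean of $p_j$ over $j\in A$. By (b), every inactive label has a smaller $p$-value than every active label, so $\bar p\ge s/k$. We claim that

$$(1-\bar p)\,t\le(1-s/k)\,\tau(t).\tag{4}$$

If $A=[k]$, this is an equality. Otherwise $c<1$, since for $c=1$ all labels stop together.

Take $i\notin A$ and $j\in A$. Label $i$ has reached the target in Eq. (1), label $j$ has not, and $t>t_i$. Hence $m_j(t)/p_j\le m_i(t)/p_i$, that is, $\int_0^t1/d_j\le\int_0^{t_i}1/d_i$. Since $\mu$ increases and $d_j$ decreases,

$$\frac{t-t_i}{d_j(t_i)}\le\int_{t_i}^t\frac1{d_j}\le\int_0^{t_i}\Big(\frac1{d_i}-\frac1{d_j}\Big)=\int_0^{t_i}\frac{(p_j-p_i)\mu}{d_id_j}\le\frac{(p_j-p_i)\mu(t)}{d_j(t_i)}\cdot\frac{m_i(t)}{p_i}.$$

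Cancel $d_j(t_i)$ and average over $j\in A$. With all functions now evaluated at $t$, we get

$$p_i(t-t_i)\le\mu\,m_i\,(\bar p-p_i)\qquad(i\notin A).$$

Let $\tilde p_i=p_i$ for $i\notin A$ and $\tilde p_i=\bar p$ for $i\in A$. These numbers have mean $s/k$. By (b), they are ordered in the same way as the $m_i$. Chebyshev's sum inequality gives $\sum_im_i\tilde p_i\ge(s/k)\sum_im_i$. Summing the last display over $i\notin A$ thus yields

$$s(t-\tau)\le\mu\sum_{i=1}^km_i(\bar p-\tilde p_i)\le\mu\,(\bar p-s/k)\sum_{i=1}^km_i .$$

Since $u\le1$, we have $\sum_im_i=u-1+s\le su$. Using $\mu u=t$, we obtain $t-\tau\le(\bar p-s/k)t$. As $\tau\le t$,

$$(1-s/k)\tau\ge(1-s/k)t-(t-\tau)\ge(1-\bar p)t,$$

which is Eq. (4).

*Step 2: a linear differential inequality.* The function $p/(1-\mu+p\mu)$ is concave in $p$, and $s\tau'=\sum_{j\in A}p_j$. Jensen's inequality gives $u'\le s\tau'/(1-(1-\bar p)\mu)$. With Eq. (4), this implies

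$$s\tau'\ge u'\Big(1-(1-s/k)\frac\tau u\Big).$$

Let $a=1/s-1/k$ and $\theta=1-1/k$. The inequality says that $(\tau u^a)'\ge u^au'/s$. Integrating from $0$ to $t^*$ gives

$$\tau(t^*)\ge\frac1s\int_{1-s}^1u^a\,du=\frac{1-(1-s)^{1/s+\theta}}{1+\theta s}.\tag{5}$$

*Step 3: bounding Eq. (5).* For $k=1$, the right side is at least $1-1/\mathrm e=\alpha$. Let $k\ge2$, so that $\theta\ge1/2$. The standard bound $\ln(1-s)\le-2s/(2-s)$ gives $(1-s)^{1/s-1/2}\le1/\mathrm e$. By the definition of $\alpha$, we have $1/\mathrm e\le1-\alpha$ and $\alpha\theta\le1-\alpha$. Hence

$$(1-s)^{1/s+\theta}\le\frac{1-s}{\mathrm e}\le(1-\alpha)(1-s)\le1-\alpha(1+\theta s).$$

Thus $\tau(t^*)\ge\alpha$ in both cases, contradicting Eq. (3). □

The next lemma will show that the gain of each label covers its own share of the scores.

**Lemma 2.** *Level sampling returns $Z\in[0,\rho]$, and $Z$ has no atoms given $X\ne0$. For every $i\in[k]$, $w\ge0$ and measurable $y:[0,\rho]\to[0,cw]$, with $\ell=(1-c)w$,*

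$$p_i\Big(\rho\ell+\mathbb E\big[\mathbb 1[X\ne i]\,Zy(Z)\big]+\int_0^\rho\Pr(Z\le z)\,y(z)\,dz\Big)\le\mathbb E\Big[\mathbb 1[X=i]\big((1-Z)y(Z)+\ell\big)\Big].$$

*Proof.* We have $U=u+\kappa$, where $\kappa=s-\sum_j\pi_j\ge0$ by Lemma 1(c). Hence $\lambda\le\mu$. For $t>0$, the function $1/\lambda=1/\mu+\kappa/t$ is strictly decreasing. Since $U(\rho)=1$, the map $\lambda$ is a piecewise smooth increasing bijection of $[0,\rho]$. This proves the first statement, and shows that $\Pr(Z\le\lambda(t))=U(t)$.

Because $\lambda U=t$,

$$\mathbb E[Zy(Z)]+\int_0^\rho\Pr(Z\le z)y(z)\,dz=\int_0^\rho y(\lambda)\,(\lambda U'+U\lambda')\,dt=\int_0^\rho y(\lambda)\,dt.$$

Because $\lambda\le\mu$ and $y\ge0$,

$$\mathbb E\big[\mathbb 1[X=i](1-Z+p_iZ)y(Z)\big]=p_i\int_0^{t_i}\frac{1-(1-p_i)\lambda}{1-(1-p_i)\mu}\,y(\lambda)\,dt\ge p_i\int_0^{t_i}y(\lambda)\,dt.$$

Multiply the first relation by $p_i$ and subtract the second. Since $y\le cw$,

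$$p_i\Big(\mathbb E\big[\mathbb 1[X\ne i]Zy(Z)\big]+\int_0^\rho\Pr(Z\le z)y(z)\,dz\Big)-\mathbb E\big[\mathbb 1[X=i](1-Z)y(Z)\big]\le p_i\,cw\,(\rho-t_i).$$

By Eq. (1), $c\,p_i(\rho-t_i)=(1-c)(\pi_i-\rho p_i)$. The right side therefore equals $\ell(\pi_i-\rho p_i)$, and rearranging proves the lemma. □

### B. One Iteration

Fix an optimal solution $\boldsymbol o$. By monotonicity, we may assume that its support $O$ is a base. Let $\boldsymbol1_{\boldsymbol o}\in\mathcal Q$ be the indicator vector of the pairs $(e,o_e)$ with $e\in O$.

**Lemma 3.** *Fix the model $\boldsymbol q$ of an iteration. Let $\boldsymbol v=\mathbb E[\hat{\boldsymbol v}]$, and let $F$ be the expected value of the probe. There is a number $C\ge0$ such that*

$$\rho\cdot OPT\le C+\langle\boldsymbol v,\boldsymbol1_{\boldsymbol o}\rangle\qquad\text{and}\qquad\langle\boldsymbol v,\boldsymbol q\rangle\le(1+\delta)(F-C).$$

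*Moreover, the offspring has expected value at least $F$.*

*Proof.* Let $\ell_{e,i}=(1-c)w_{e,i}$ and $g(\boldsymbol x)=f(\boldsymbol x)-\sum_{e\in supp(\boldsymbol x)}\ell_{e,x_e}$. By Definition 2, $g$ is monotone $k$-submodular, and $\Delta_{e,i}g\in[0,cw_{e,i}]$. Put $C=\mathbb E\int_0^\rho g(\boldsymbol x^z)\,dz$. Almost surely, the selected elements have distinct positive levels.

Fix the probe and $z\in[0,\rho]$. Starting from $\boldsymbol o$, take the elements $e$ of $\boldsymbol x^z$ by decreasing level, and overwrite the label of $e$ with $x_e$. If $e\notin O$ or $x_e=o_e$, this does not decrease $g$. Otherwise, removing the old label loses at most $\Delta_{e,o_e}g(\boldsymbol x^{Z_e})$, because the remaining solution extends $\boldsymbol x^{Z_e}$. Adding the new label loses nothing.

The final solution is $\boldsymbol x^z$ extended by the optimal labels of $O\setminus supp(\boldsymbol x^z)$. Bound the contribution of these labels by their marginal gains at $\boldsymbol x^z$, and add $\sum_{e\in O}\ell_{e,o_e}$ to both sides. This gives

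$$f(\boldsymbol o)\le g(\boldsymbol x^z)+\sum_{e\in O:\,Z_e>z}D_{e,o_e}+\sum_{e\in O:\,Z_e\le z}\Delta_{e,o_e}f(\boldsymbol x^z).$$

Integrating over $z\in[0,\rho]$ and taking expectations proves the first inequality.

For the second, let $\boldsymbol x^z_{-e}$ be $\boldsymbol x^z$ with $e$ removed, and let $y_{e,i}(z)=\mathbb E[\Delta_{e,i}g(\boldsymbol x^z_{-e})]\in[0,cw_{e,i}]$. The family $(\boldsymbol x^z_{-e})_z$ is independent of $(x_e,Z_e)$, and $\boldsymbol x^z_{-e}=\boldsymbol x^z$ whenever $z\ge Z_e$. Also, $\mathbb E[Z_e]+\int_0^\rho\Pr(Z_e\le z)\,dz=\rho$. Hence Eq. (2) gives

$$v_{e,i}=\rho\ell_{e,i}+\mathbb E\big[\mathbb 1[x_e\ne i]Z_e\,y_{e,i}(Z_e)\big]+\int_0^\rho\Pr(Z_e\le z)\,y_{e,i}(z)\,dz.$$

Now insert the elements of the probe by decreasing level. The gain of $e$ in $g$ has weight $1$ in $g(\boldsymbol x)$ and weight $Z_e$ in $\int_0^\rho g(\boldsymbol x^z)\,dz$. Therefore

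$$F-C=\sum_{e,i}\mathbb E\Big[\mathbb 1[x_e=i]\big((1-Z_e)y_{e,i}(Z_e)+\ell_{e,i}\big)\Big].$$

By Lemma 2, the term for $(e,i)$ is at least $q_{e,i}v_{e,i}/(1+\delta)$. This proves the second inequality.

Finally, suppose that the labels in line 6 are drawn in advance for all elements. For fixed labels, $f$ is a monotone submodular function of the support. By Fact 1, the base $R$ is at least as good in expectation as independent selection with probabilities $\sum_iq_{e,i}$. By Lemma 1(c) and monotonicity, that is at least as good as independent selection with probabilities $\sum_i\pi_{e,i}$. Averaged over the labels, the latter solution has the distribution of the probe. □

### C. The Model Update

Line 3 is the follow-the-regularized-leader rule (see [14]). We include its analysis for our weighted regularizer. Superscripts denote iterations.

**Lemma 4.** *In every run,*

$$\sum_{j=1}^T\langle\hat{\boldsymbol v}^j,\boldsymbol1_{\boldsymbol o}\rangle\le(1+\delta)\sum_{j=1}^T\langle\hat{\boldsymbol v}^j,\boldsymbol q^j\rangle+\frac{4\beta\ln(\mathrm ekn)}\delta\,OPT.$$

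*Proof.* Let $\boldsymbol S^j$ be the sum of the first $j$ score vectors, and let $\Phi_j=\max_{\boldsymbol q\in\mathcal Q}\{\langle\boldsymbol S^j,\boldsymbol q\rangle-\psi(\boldsymbol q)\}$. The set $\mathcal Q$ contains a strictly positive vector, and $\psi$ has slope $-\infty$ at a zero coordinate. Hence every $\boldsymbol q^j$ is strictly positive, as line 4 requires. First-order optimality gives, for all $\boldsymbol q\in\mathcal Q$,

$$\langle\boldsymbol S^{j-1},\boldsymbol q\rangle-\psi(\boldsymbol q)\le\Phi_{j-1}-\frac2\delta\sum_{e,i}W_e\Big(q_{e,i}\ln\frac{q_{e,i}}{q^j_{e,i}}-q_{e,i}+q^j_{e,i}\Big).$$

Add $\langle\hat{\boldsymbol v}^j,\boldsymbol q\rangle$, and maximize the right side over each $q_{e,i}\ge0$ separately. Since $0\le\hat v^j_{e,i}\le2W_e$ and $\mathrm e^a-1\le(1+\delta)a$ for $a\in[0,\delta]$,

$$\Phi_j-\Phi_{j-1}\le\frac2\delta\sum_{e,i}W_e\,q^j_{e,i}\Big(\mathrm e^{\delta\hat v^j_{e,i}/(2W_e)}-1\Big)\le(1+\delta)\langle\hat{\boldsymbol v}^j,\boldsymbol q^j\rangle.$$

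As $\psi\le0$ on $\mathcal Q$, we have $\Phi_T\ge\langle\boldsymbol S^T,\boldsymbol1_{\boldsymbol o}\rangle$. It remains to bound $\Phi_0$.

Let $R$ be any base. Giving each of its elements its best singleton label shows that $(1-c)\sum_{e\in R}\max_iw_{e,i}\le OPT$. Also, $\sum_{e\in R}\max_iw_{e,i}\le b\cdot OPT$. Thus $\sum_{e\in R}W_e\le2\beta\cdot OPT$. The same bound follows for each single $W_e$ and, by convexity, for $\sum_{e,i}W_eq_{e,i}$ with $\boldsymbol q\in\mathcal Q$.

The tangent inequality $a(1-\ln a)\le a\ln(kn)+1/(kn)$ now gives $\Phi_0\le(2/\delta)\cdot2\beta\cdot OPT\cdot(\ln(kn)+1)$. □

*Proof of Theorem 1.* Apply Lemma 3 to each iteration, conditionally on the earlier ones. Let $\bar F$ and $\bar C\ge0$ be the expected averages of $F$ and $C$ over the $T$ iterations. Since $T\ge4\beta\ln(\mathrm ekn)/\delta^2$, Lemmas 3 and 4 give

$$\rho\cdot OPT\le\bar C+(1+\delta)^2(\bar F-\bar C)+\delta\cdot OPT\le(1+\delta)^2\bar F+\delta\cdot OPT.$$

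Hence $\bar F\ge(1-2\delta)(\rho-\delta)OPT\ge(\rho-\epsilon)OPT$. All offspring are feasible. By the last statement of Lemma 3, the best one has expected value at least $\bar F$. The number of evaluations is at most $kn+T(2kn+1)$. □

We can also state the guarantee as an expected hitting time, as in [12], and remove the need to know $c$.

**Corollary 1.** *In the setting of Theorem 1, a restarted version of EDMS that is not given $c$ finds a feasible solution of value at least $(1-c\gamma_k-\epsilon)OPT$ within $O(b\ln(\mathrm ekn)/\epsilon^4)$ expected iterations.*

*Proof.* Assume $\epsilon<\rho$, since otherwise there is nothing to prove. Let $J=\lceil3/\epsilon\rceil$. In each round, run EDMS with accuracy $\epsilon/3$ for every guess $c'\in\{0,1/J,\dots,1\}$, and keep the best output. Every run is well defined and returns a feasible solution, even if its guess is too small. A round takes $O(b\ln(\mathrm ekn)/\epsilon^3)$ iterations.

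Since $\gamma_k<1/2$, the smallest guess $c'\ge c$ gives expected value at least $(\rho-\epsilon/2)OPT$. Feasible values are at most $OPT$, so a round reaches $(\rho-\epsilon)OPT$ with probability at least $\epsilon/2$. □

## V. Theoretical Analysis: Special Cases

We first show that Theorem 1 is optimal, and then that MOMS does not match it. In this section $\delta\in(0,1)$ is a parameter of the instances.

Each instance is built from two counters $r$ and $z$, with $u=r+z=|supp(\boldsymbol x)|/b$. Each element–label pair increases one fixed counter by $1/b$. Marginal gains are then integrals of partial derivatives. If these derivatives are nonnegative and nonincreasing in both counters, Definition 1 holds.

### A. Instances That Are Hard for Every Algorithm

We add a modular term to two known types of hard instance, as Sviridenko et al. [16] did for $k=1$. Example 1 is Chen's function [3] in different coordinates. Example 2 is a smooth form of the hidden-set construction of Nemhauser and Wolsey [9].

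**Example 1** (Hidden Labels). *Let $k\ge2$, $n=b$ and $\theta=1-1/k$. Draw $\boldsymbol o\in[k]^V$ uniformly. Let $bz$ count the selected elements that agree with $\boldsymbol o$, and let $br$ count the other selected elements. With $h=\min\{u,\ r/\theta+\delta\}$, define*

$$G=\frac{1-(1-h)^{1+\theta}}{1+\theta}+(u-h)(1-h)^\theta,\qquad G_0=\frac{1-(1-u)^{1+\theta}}{1+\theta}.$$

**Example 2** (Hidden Support). *Let $K=1+\ln(1/\delta)$ and $n=\lceil2K/\delta\rceil b$. Draw a $b$-element set $O\subseteq V$ uniformly. Let $bz$ and $br$ count the selected elements inside and outside $O$, respectively. Put $\chi(z)=\mathrm e^{-z}$ for $z\le\delta$ and $\chi(z)=\mathrm e^{-\delta}(1+\delta-z)$ for $\delta\le z\le1$. Define*

$$G=\min\{1-\delta,\ 1-\mathrm e^{-r}\chi(z)\},\qquad G_0=\min\{1-\delta,\ 1-\mathrm e^{-u}\}.$$

**Theorem 2.** *Fix $k\ge1$, $c\in(0,1]$ and $\epsilon\in(0,1)$, and let $b$ be sufficiently large. Consider any randomized algorithm for the size constraint $b$ that makes at most $\mathrm e^{\epsilon^2b/64}$ evaluations. There is a monotone $k$-submodular function with curvature at most $c$ and $n=O_\epsilon(b)$ on which its expected value is at most $(1-c\gamma_k+\epsilon)OPT$.*

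*Proof.* Assume $\rho+\epsilon<1$, since otherwise the claim is trivial. Let $\delta=\epsilon/4$. Use Example 1 if $k\ge3$ and Example 2 if $k\le2$. In either case, $G_0\le1-\gamma_k$ on feasible solutions. We verify three properties.

1. $G$ is monotone $k$-submodular, with marginal gains at most $1/b$.
2. Some solution of size $b$ has $G\ge1-2\delta$.
3. Any fixed solution has $G=G_0$, except with probability at most $\mathrm e^{-\delta^2b/2}$.

In Example 1, $G$ is continuous. For $u<1$, its partial derivatives are

$$\partial_zG=(1-h)^\theta,\qquad\partial_rG=(1-u)(1-h)^{\theta-1}.$$

Both are continuous and lie in $[0,1]$. The first is nonincreasing because $h$ is nondecreasing in both counters. Where $h=u$, the second equals $(1-u)^\theta$. Where $h<u$, it decreases in $z$, and

$$\partial_r^2G=(1-h)^{\theta-2}\Big(\frac{1-u}{k-1}-(1-h)\Big)\le0.$$

This proves property 1. Property 2 holds because $G(\boldsymbol o)\ge(1-\delta)^{1+\theta}\ge1-2\delta$. For a fixed solution, $br$ is binomial with parameters $bu$ and $\theta$, and $G\ne G_0$ requires $r<\theta(u-\delta)$. By Hoeffding's inequality [5], this has probability at most $\mathrm e^{-2\theta^2\delta^2b}\le\mathrm e^{-\delta^2b/2}$.

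In Example 2, $\chi$ is positive, decreasing and convex, with $\chi\le1$ and $|\chi'|\le1$. So the partial derivatives of $1-\mathrm e^{-r}\chi(z)$ lie in $[0,1]$ and are nonincreasing. Truncation at $1-\delta$ preserves property 1. Any solution with support $O$ has $G=1-\delta$.

For property 3, if $u\ge K$, then $r\ge\ln(1/\delta)$ and $G=G_0=1-\delta$. If $u<K$, then $\mathbb E[z]\le\delta/2$, and $G\ne G_0$ requires $z>\delta$. Hoeffding's inequality for sampling without replacement bounds this probability by $\mathrm e^{-\delta^2b/2}$.

Now let $f=(1-c)u+cG$ and $f_0=(1-c)u+cG_0$. All marginal gains of $f$ lie in $[(1-c)/b,\,1/b]$, so its curvature is at most $c$. Moreover, $1-2\delta\le OPT\le1$, while $f_0\le\rho$ on feasible solutions.

Fix the random bits of the algorithm and run it on $f_0$. Its queries and its output do not depend on the hidden choice. By property 3, $f$ agrees with $f_0$ on all of them, except with probability at most $(\mathrm e^{\epsilon^2b/64}+1)\mathrm e^{-\epsilon^2b/32}\le\delta$. When they agree, the run on $f$ is identical and returns a value of at most $\rho$.

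Averaging over the random bits, some hidden choice gives expected value at most $\rho+\delta$. Finally, $(\rho+\epsilon)OPT\ge(\rho+4\delta)(1-2\delta)\ge\rho+2\delta$. □

### B. An Instance That Is Hard for MOMS

We recall how MOMS [12] behaves when $b=n$. Its population starts as $\{\boldsymbol0\}$ and holds solutions that are non-dominated with respect to large value and small size. Each iteration picks a member and changes each position independently with probability $1/n$. The offspring is discarded if a member strictly dominates it.

Otherwise the offspring is inserted, and a local search extends it to size $b$. Each step adds the best element–label pair among a random sample of unselected elements. Every intermediate solution is offered to the population. Once a solution has been offered, the population always contains one that is at least as good in both objectives.

**Example 3.** *Let $k\ge2$, $c\in(0,1]$ and $n=b\ge2/\delta$. Let $nz$ count the elements with label $1$, and let $nr$ count those with other nonzero labels. Define*

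$$f=u-\frac c2(u^2-z^2)+c\delta(u-z).$$

**Theorem 3.** *The function in Example 3 is monotone $k$-submodular with curvature at most $c$. With probability at least $1-T/\lceil\delta n/4\rceil!$, every member of the population of MOMS during the first $T$ iterations has value at most $(1-c/2+\delta)OPT$.*

*Proof.* We have $\partial_zf=1-cr\in[1-c,1]$ and $\partial_rf=1+c\delta-cu\in[1-c+c\delta,\,1+c\delta]$. Both are nonincreasing, which proves the first statement. The all-ones solution gives $OPT\ge1$. For fixed $u$, the value is strictly decreasing in $z$ on $[0,\delta]$.

A mutation changes at least $L=\lceil\delta n/4\rceil$ positions with probability at most $\binom nLn^{-L}\le1/L!$. Suppose that this never happens in the first $T$ iterations. We show by induction that every member has $z\le\delta/2$.

From a solution with $z\le\delta/2$, the local search never assigns label $1$. Indeed, $z+1/n\le\delta$, so label $2$ is strictly better. The first offspring has size below $\delta n/4$ and is not strictly dominated by $\boldsymbol0$. Its local search therefore offers a solution with $z<\delta/4$ of every larger size.

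Each later offspring has $z<3\delta/4$. If it has $z>\delta/2$, its size exceeds $\delta n/2$. The solution of the same size from the first iteration then has a strictly larger value, so the offspring is discarded. This completes the induction.

Finally, $z\le\delta/2$ implies $f\le u-cu^2/2+c\delta u\le1-c/2+\delta$. □

## VI. Discussion

Table I compares the guarantees. Its entries are computed from the formulas; we report no experiments.

**Table I.** Approximation ratios, rounded and with $\epsilon$ omitted.

| | $c=0.25$ | $c=0.5$ | $c=0.75$ | $c=1$ |
|---|---|---|---|---|
| MOMS, as proved in [12] | 0.500 | 0.500 | 0.500 | 0.500 |
| Greedy [8] | 0.800 | 0.667 | 0.571 | 0.500 |
| EDMS, $k=2$ | 0.908 | 0.816 | 0.724 | 0.632 |
| EDMS, $k=3$ | 0.900 | 0.800 | 0.700 | 0.600 |
| EDMS, $k=10$ | 0.882 | 0.763 | 0.645 | 0.526 |

The column $c=1$ covers every instance considered in [12]. There the improvement vanishes as $k\to\infty$, as it must. For $0<c<1$, the improvement over the greedy bound is at least $c(1-c)/(2+2c)$ for all $k$.

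For fixed $\epsilon$ and a known fixed bound $c<1$, the number of evaluations is nearly linear in $kn$ and independent of $b$. For $c=1$, it is $O(kbn\ln(\mathrm ekn))$, which matches the bound for MOMS up to logarithmic factors. EDMS uses the numerical values of $f$, whereas MOMS only compares them.

## VII. Conclusion

We have shown that $1-c\max\{1/\mathrm e,(k-1)/(2k-1)\}$ is the approximation threshold, in the value-oracle model, for maximizing a monotone $k$-submodular function of curvature at most $c$ under a size or matroid constraint. The estimation-of-distribution algorithm EDMS approaches this threshold to any accuracy. For $k\ge2$ and $c>0$, MOMS does not do so in subexponential time. We leave open whether an evolutionary algorithm that only compares objective values can reach the same threshold.
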